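# The Existence of Affine Distributional Certificates Is Undecidable for Every Markov Chain of Orbit Rank at Least Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** Akshay, Neysari and Žikelić verify distributional ω-regular specifications by searching for an affine certificate with a prescribed number of inequalities. For Markov chains their algorithm is relatively complete: if an affine certificate exists, then some value of this parameter suffices to find it.

We show that a sufficient value cannot be computed. Fix any rational Markov chain and rational polytope of initial distributions whose trajectories, after a transient, span a space of dimension at least four. Given a deterministic safety automaton over affine propositions, it is undecidable whether this automaton admits an affine certificate, even under the promise that the specification holds. The chain may be a deterministic cycle of length four, for which model checking is trivial. Undecidability persists if certificates may use strict inequalities, and also if they may use arbitrary closed convex invariants. As a consequence, the existence of polyhedral invariants is undecidable for programs with three real variables and no assignments. The number four is optimal: for deterministic automata and three-state chains with a non-real eigenvalue, a sufficient number of inequalities is computable.

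## 1 Introduction

Markov chains and Markov decision processes (MDPs) can be read in two ways. In the usual reading they generate random paths. In the distributional reading they generate a sequence of probability distributions, and specifications constrain this sequence [1, 9]. Already distributional reachability for Markov chains is Skolem-hard [2], so automated methods look for certificates of a restricted shape [3, 4].

Akshay, Neysari and Žikelić [5] extended this approach to ω-regular specifications. They take the product of the model with a Büchi automaton. To each automaton state they attach an affine ranking function and an invariant made of $N_I$ affine inequalities, where $N_I$ is chosen by the user. For memoryless strategies they prove relative completeness: if an affine certificate exists, then it is found for some $N_I$. Their experiments needed only $N_I=1$.

It is natural to try to compute a sufficient $N_I$ from the input, so that an unsuccessful search can be stopped. Skolem-hardness does not rule this out, since a true specification need not have an affine certificate.

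In this paper, we show that it is impossible even for a fixed model, and for almost any choice of that model with four or more states. The *orbit rank* of a chain with given initial distributions is the dimension of the space spanned by its trajectories after a transient. All input data are rational. Our results are as follows.

1. For **every** chain of orbit rank at least four, it is undecidable whether a given deterministic safety automaton admits an affine certificate, even if the specification is known to hold (Theorem 11, Corollary 12). Hence $N_I$ has no computable bound. Undecidability extends to certificates with strict inequalities and to closed convex certificates.
2. The existence of polyhedral inductive invariants is undecidable for deterministic programs with three real variables that start in a simplex and **never change their variables** (Corollary 13).
3. For deterministic automata, the problem is decidable on three-state chains that have a non-real eigenvalue or are permutations (Theorem 15). So the numbers four and three above are optimal.

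The computation in our reduction is carried out by the invariant, and the trajectories of the chain never enter the part of the automaton where it happens. A convex invariant must contain mixtures of its points, and the automaton can select some of these mixtures by its guards. Mixing with a fixed point and then cutting with a plane is a central projection. We show that a few such projections cancel the motion of the chain and replace it by a projective map of our choice.

**Related work.** The closest work is by Monniaux. He proved that the existence of convex polyhedral invariants is undecidable for programs with a quadratic guard [11], and recently for linear programs with six integer or rational variables [12]. These reductions simulate a counter machine using several different updates. They do not apply to the product systems of [5], in which every transition applies the same stochastic matrix. Over the rationals and the reals, Corollary 13 halves the number of variables in [12] and removes all updates. We do not treat integer variables.

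Fijalkow et al. [8] study non-convex semilinear invariants that separate two points in unguarded linear programs. They prove undecidability for two matrices, and decidability for one matrix and closed invariants. Bukh and Jeffs [7] bound the number of vertices of planar convex sets in a different problem, in the same spirit as our Section 5.

We borrow three ideas. The loop that steps along a parabola comes from [11, 12]. Adding and multiplying by joins and intersections goes back to von Staudt [13]. Removing negative terms by fixing the sum of the variables is modelled on Berkowitz's treatment of slice functions [6].

## 2 Preliminaries

We write $\mathbb R_+=[0,\infty)$ and $\mathbb N=\{0,1,\dots\}$. For a finite set $S$, the simplex of distributions over $S$ is $\Delta(S)\subseteq\mathbb R^S$.

**Markov chains.** A *Markov chain* is a rational column-stochastic matrix $M$ indexed by $S$. It is the special case of an MDP with one action per state. The set $\mathsf{Init}\subseteq\Delta(S)$ of initial distributions is a nonempty rational polytope, possibly a single point.

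**Specifications.** An *atomic proposition* is an inequality $g(\mu)\ge0$ with $g$ rational and affine. Given a finite set $\mathsf{AP}$ of them, $\sigma(\mu)$ is the set of those that hold at $\mu$. All our automata $\mathcal A=(Q,2^{\mathsf{AP}},\delta,q_0,F)$ are deterministic and complete Büchi automata. The chain *satisfies* $\mathcal A$ if the word $\sigma(\mu)\sigma(M\mu)\sigma(M^2\mu)\cdots$ is accepted for every $\mu\in\mathsf{Init}$. In a *safety automaton*, the only non-accepting state is a sink $\bot$.

**Certificates.** A family $(J_q)_{q\in Q}$ of subsets of $\Delta(S)$ is *inductive* if $\mathsf{Init}\subseteq J_{q_0}$ and
$$\mu\in J_q\ \Longrightarrow\ M\mu\in J_{\delta(q,\sigma(\mu))}.$$
For deterministic automata, the definition of [5] reads as follows. A *certificate* consists of a function $\mathcal C:Q\times\Delta(S)\to\mathbb R$ and a set $I\subseteq Q\times\Delta(S)$ such that

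- the *regions* $J_q=\{\mu\mid (q,\mu)\in I,\ \mathcal C(q,\mu)\ge0\}$ form an inductive family, and
- $\mathcal C(\delta(q,\sigma(\mu)),M\mu)\le\mathcal C(q,\mu)-1$ whenever $q\notin F$ and $\mu\in J_q$.

It is *affine of size $N_I$* if, for each $q$, the function $\mathcal C(q,\cdot)$ is affine and the section of $I$ at $q$ is defined by $N_I$ non-strict affine inequalities. Their coefficients may be real.

We call a family of convex sets *tame* if all its members are closed, or if all are finite intersections of open and closed half-spaces. A certificate is tame if its regions form a tame family of convex sets. Affine certificates are tame.

**Lemma 1.** *For a safety automaton, every certificate has $J_\bot=\emptyset$. Conversely, every inductive family of polytopes with $J_\bot=\emptyset$ is the family of regions of an affine certificate.*

*Proof.* From a point of $J_\bot$, the value of $\mathcal C$ would drop by at least one in every step and stay non-negative. For the converse, take $\mathcal C=0$ and let $I$ describe the polytopes. ∎

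**Cones.** All cones are convex and contain $0$, so they are closed under addition. For a convex set $J\subseteq\Delta(S)$, let $\widehat J$ be the cone it generates. A family of cones in the non-negative orthant is tame if its sections by the simplex form a tame family.

**Two classical theorems.** The set of integer polynomials that have a zero in natural numbers is $\Sigma^0_1$-complete under many-one reductions [10]. The first-order theory of the real field is decidable [14]. The latter implies that, for a given $N_I$, one can decide whether an affine certificate of size $N_I$ exists.

## 3 Problem Statement

Fix $M$ and $\mathsf{Init}$.

**Certificate existence problem.** Given a set $\mathsf{AP}$ and an automaton $\mathcal A$ over it, decide whether there is an affine certificate of some size.

**Definition 2 (Orbit rank).** The *orbit rank* of $(M,\mathsf{Init})$ is the dimension of
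$$V=\operatorname{span}\{M^n\mu\mid \mu\in\mathsf{Init},\ n\ge|S|\}.$$

We have $MV\subseteq V\subseteq\operatorname{im}M^{|S|}$, and $M$ is injective on $\operatorname{im}M^{|S|}$. So $M$ restricts to a bijection of $V$. Negative powers of $M$ always refer to this restriction.

**Example 3 (Running example).** Let $M$ permute four states cyclically, and put all initial mass on one state. The orbit rank is four. The product with an automaton has at most $4|Q|$ reachable states, so model checking amounts to following a short lasso. If a safety specification holds, these reachable states form a certificate with $\mathcal C=0$. That certificate need not be convex. A convex region containing two point masses also contains their midpoint, which no trajectory visits but the automaton can test for.

**Remark 4 (Genericity).** The orbit rank is at least four if $M$ is invertible and $\mu,M\mu,M^2\mu,M^3\mu$ are linearly independent for some $\mu\in\mathsf{Init}$. These are non-vanishing conditions on polynomials, and for $|S|\ge4$ the cycle on $S$ satisfies them from a point mass. They therefore hold on a dense open set of pairs $(M,\mu)$.

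## 4 Undecidability of Certificate Existence

**Reduction overview.** We proceed in three steps. First, we turn a Diophantine equation into inequalities with monotone right-hand sides. Monotonicity is needed because inductiveness can only force a region to be large. Second, we express these inequalities by inclusions between cones in $\mathbb R^3_+$. Third, we realize any such system of inclusions by an automaton over the given chain.

### 4.1 Monotone Systems

For $t\ge0$ with fractional part $\{t\}$, let
$$\operatorname{sq}(t)=t^2+\{t\}(1-\{t\}),\qquad \rho(x)=\operatorname{sq}^{-1}(1+x).$$
The function $\operatorname{sq}$ agrees with $t^2$ at integers and is affine between consecutive integers. It is a convex increasing bijection of $\mathbb R_+$, it equals $t$ on $[0,1]$, and
$$\operatorname{sq}(t+1)=\operatorname{sq}(t)+2t+1.\tag{1}$$

**Definition 5 (Monotone system).** A *monotone system* is a finite set of inequalities over variables in $\mathbb R_+$, each of one of the forms
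$$z\ge x+c\ \ (c\in\mathbb Q),\qquad z\ge\frac{x}{1+x},\qquad z\ge x+y,\qquad z\ge x(1+y),\qquad z\ge\rho(x).$$

**Lemma 6.** *From $D\in\mathbb Z[a_1,\dots,a_k]$ one can compute a monotone system that has a rational solution if $D$ has a zero in $\mathbb N^k$, and no solution otherwise.*

*Proof.* *Derived constraints.* Primed variables are fresh. We express $z\ge1$ by $z\ge x'+1$, and $z=x+c$ by two inequalities. For variables that are at least $1$, we can also express the following.

- $z\ge xy$, by $y'\ge y-1$ and $z\ge x(1+y')$. This needs only $y\ge1$. Together with addition, it gives $z\ge P(x_1,\dots,x_n)$ for any polynomial $P$ with coefficients in $\mathbb N$.
- $\operatorname{sq}(z)\ge x$, by $x'\ge x-1$ and $z\ge\rho(x')$.
- $z\ge x(1-1/s)$, by $s'\ge s-1$, $u'\ge s'/(1+s')$ and $z\ge u'x$.
- $n\in\mathbb N$, by $h'=n+\frac12$ and $\operatorname{sq}(h')\ge h'^2+\frac14$. The last inequality holds exactly when $\{h'\}=\frac12$.
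- $n^{2^j}\ge x$ for an integer $n$, by integer variables $n'_0=n,n'_1,\dots,n'_j\ge1$ with $\operatorname{sq}(n'_i)\ge n'_{i+1}$ and $n'_j\ge x$.

In each case the constraint holds if and only if the fresh variables can be given suitable values. These values can be taken rational if the other variables are rational.

*The polynomial.* For $1\le i\le k$ put
$$A_i(y_0,\dots,y_k)=(y_{i-1}+\dots+y_k)-(y_i+\dots+y_k)^2,$$
and let $G=D(A_1,\dots,A_k)^2$. Choose a power of two $e>\deg G$, and an integer $\gamma\ge1$ that bounds the absolute values of the coefficients of $G$. Let
$$P(y)=G(y)+(\gamma+y_0+\dots+y_k)^e.$$
In the second summand, every monomial of degree below $e$ has coefficient at least $\gamma$. So $P$ has coefficients in $\mathbb N$.

*The system.* Take integer variables $m_0,\dots,m_k,y_0,\dots,y_k$ and real variables $s_0,\dots,s_{k-1}$, all at least $1$. For $0\le i<k$ impose
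$$m_i\ge m_{i+1}^2,\qquad \operatorname{sq}(m_{i+1}+1)\ge m_i+1,\tag{2}$$
$$\operatorname{sq}(s_i)\ge m_i,\qquad y_i\ge m_i(1-1/s_i).\tag{3}$$
Finally, impose $y_k=m_k$ and
$$(\gamma+m_0)^e\ge P(y_0,\dots,y_k).\tag{4}$$

Constraint (2) says that $m_{i+1}=\lfloor\sqrt{m_i}\rfloor$. The least value of $s_i$ allowed by (3) is then $s=\operatorname{sq}^{-1}(m_i)=m_{i+1}+\theta$, with $0\le\theta<1$. We have
$$\frac{m_i}{s}=m_{i+1}+\theta+\frac{\theta(1-\theta)}{s}\in[m_{i+1},\,m_{i+1}+1),$$
because $s\ge1$ and $\theta+\theta(1-\theta)<1$. Hence the least integer $y_i$ allowed by (3) is $y_i^*=m_i-m_{i+1}$. Put $y_k^*=m_k$. Then $y_i^*+\dots+y_k^*=m_i$ for all $i$, so
$$P(y^*)=D(a)^2+(\gamma+m_0)^e,\qquad\text{where } a_i=m_{i-1}-m_i^2\in\mathbb N.$$
Every solution has $P(y)\ge P(y^*)$, so (4) forces $D(a)=0$.

Conversely, let $a\in\mathbb N^k$ be a zero of $D$. Put $m_k=2+\max_ia_i$ and $m_{i-1}=m_i^2+a_i$. Then (2) holds. The values $s_i=\operatorname{sq}^{-1}(m_i)$ and $y_i=y_i^*$ are rational and at least $1$, and they satisfy (3) and (4). ∎

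### 4.2 Cone Systems

**Definition 7 (Cone system).** A *cone system* has finitely many *locations* $\ell$, an unknown cone $K_\ell\subseteq\mathbb R_+^3$ for each location, and finitely many clauses of three kinds:

- *facts* $b\in K_\ell$;
- *prohibitions* $b\notin K_\ell$;
- *rules* $\forall\xi\in\mathbb R_+^d.\ B\xi\in K_\ell\Rightarrow B'\xi\in K_{\ell'}$.

Here $b$ is a nonzero non-negative rational vector, and $B,B'$ are non-negative rational $3\times d$ matrices of rank $d\le3$.

We abbreviate a rule as $\ell{:}\,B\xi\Rightarrow\ell'{:}\,B'\xi$.

**Lemma 8.** *From a monotone system one can compute a cone system with two properties.*

1. *If the monotone system has a rational solution, then the cone system has a solution in closed rational polyhedral cones.*
2. *If the cone system has a tame solution, then the monotone system has a solution.*

*Proof.* *Construction.* Each variable $x$ becomes a location with the fact $(1,0,0)\in K_x$. Its value will be the supremum of all $r$ with $(1,r,0)\in K_x$. Each inequality contributes the rules below. The location $g$ is fresh for each inequality, $c^\pm=\max(\pm c,0)$, and the parameters $w,r,t,u$ range over $\mathbb R_+$.

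| Inequality | Rules |
|---|---|
| $z\ge x+c$ | $x{:}(w,r+c^-w,0)\Rightarrow z{:}(w,r+c^+w,0)$ |
| $z\ge x/(1+x)$ | $x{:}(w,r,0)\Rightarrow z{:}(w+r,r,0)$ |
| $z\ge x+y$ | $x{:}(w,r,0)\Rightarrow g{:}(w,r,0)$; $\ y{:}(w,r,0)\Rightarrow g{:}(0,r,w)$; $\ g{:}(w,r,w)\Rightarrow z{:}(w,r,0)$ |
| $z\ge x(1+y)$ | $x{:}(w,r,0)\Rightarrow g{:}(w,r,0)$; $\ y{:}(w,r,0)\Rightarrow g{:}(0,r,w+r)$; $\ g{:}(w,r,r)\Rightarrow z{:}(w,r,0)$ |
| $z\ge\rho(x)$ | $x{:}(w,r,0)\Rightarrow g{:}(w,0,w+r)$; $\ g{:}(w,t,w+2t+u)\Rightarrow g{:}(w,w+t,u)$; $\ g{:}(w,r,0)\Rightarrow z{:}(w,r,0)$ |

It remains to force all values to be finite, also for cones that are not closed. Let $\Theta$ be the triangle with vertices $(0,0),(\frac12,0),(1,1)$. It contains the arc $\{(s,s^2)\mid0\le s\le1\}$. For $i\in\{0,1\}$ let
$$f_i(s,t)=\Big(\frac{2s+i}{3},\ \frac{4t+4is+i}{9}\Big).$$
These invertible affine maps send $\Theta$ into itself and multiply $t-s^2$ by $4/9$. Add a location $\mathsf{par}$ with the fact $(1,0,0)\in K_{\mathsf{par}}$ and the clauses
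$$(1,s,t)\in K_{\mathsf{par}}\ \Rightarrow\ (1,f_i(s,t))\in K_{\mathsf{par}}\qquad\text{for all }(s,t)\in\Theta.$$
These are rules with $d=3$: the columns of $B$ and $B'$ are the vertices of $\Theta$ and their images, each preceded by a $1$.

For each variable $x$, add a location $h_x$ with the fact $(0,0,1)\in K_{h_x}$, the prohibition $(1,1,1)\notin K_{h_x}$, and the rules
$$x{:}(w,r,0)\Rightarrow h_x{:}(w+r,r,0),\qquad \mathsf{par}{:}(4w+4r,2w+2r,w)\Rightarrow h_x{:}(0,r,w).\tag{5}$$

*Property 1.* Let $v$ be a rational solution. Put $K_x=\{(w,r,0)\in\mathbb R^3_+\mid r\le v(x)w\}$. The rules in the first two rows hold.

For addition, let $K_g$ consist of the vectors $\alpha(1,p,0)+\beta(0,q,1)$ with $\alpha,\beta\ge0$, $p\in[0,v(x)]$ and $q\in[0,v(y)]$. If such a vector equals $(w,r,w)$, then $r=w(p+q)\le v(z)w$.

For multiplication, use the vectors $\alpha(1,p,0)+\beta(0,q,1+q)$ instead. If such a vector equals $(w,r,r)$, then $\alpha=w$ and $\beta=wp$. Thus $r=wp(1+q)\le v(z)w$.

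For $z\ge\rho(x)$, let $K_g$ be generated by the rational polygon
$$\{(1,t,u)\mid t,u\ge0,\ u+\operatorname{sq}(t)\le1+v(x)\}.$$
The first rule holds by definition, the second by (1), and the third because $v(z)\ge\rho(v(x))$.

Next, choose a rational $\varepsilon>0$ with $\varepsilon<1/(1+v(x))$ for all $x$. Put $\eta=\frac14-\frac1{4(1+\varepsilon)}$, and choose $n$ with $\frac{1}{4n^2}\le\frac59\eta$. Let
$$\Pi=\{(s,t)\in\Theta\mid t\ge2as-a^2-\tfrac49\eta\ \text{ for }a=0,\tfrac1n,\dots,1\}.$$
This polygon contains every point of $\Theta$ with $t-s^2\ge-\frac49\eta$, and all its points satisfy $t-s^2\ge-\eta$. Hence $(0,0)\in\Pi$ and $f_i(\Pi)\subseteq\Pi$. Let $K_{\mathsf{par}}$ be generated by $\{1\}\times\Pi$. The premise of the second rule in (5) then implies $r\le\varepsilon w$.

So we may let $K_{h_x}$ consist of the vectors $\alpha(1,p,0)+\beta(0,q,1)$ with $\alpha,\beta\ge0$, $0\le p\le v(x)/(1+v(x))$ and $0\le q\le\varepsilon$. Since $p+q<1$, the prohibition holds.

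*Property 2.* Let $(K_\ell)$ be a tame solution. The set $R_x=\{r\mid(1,r,0)\in K_x\}$ is an interval containing $0$. We first show that it is bounded. Suppose not. By (5), $K_{h_x}$ then contains $(1,p,0)$ for every $p\in[0,1)$.

If the cones are closed, $K_{h_x}$ contains $(1,1,0)+(0,0,1)$, which is prohibited.

Otherwise $\Pi=\{(s,t)\in\Theta\mid(1,s,t)\in K_{\mathsf{par}}\}$ is a convex set whose closure $\overline\Pi$ is a polygon. Both $f_i$ map $\overline\Pi$ into itself. The contractions $s\mapsto(2s+i)/3$ map $[0,1]$ onto two intervals that cover $[0,1]$. So the orbit of $0$ under them is dense in $[0,1]$, and $\overline\Pi$ contains the whole arc.

Put $s_0=\frac12$, and successively choose $s_{n+1}=(3s_n-i)/2\in[0,1]$ with $i\in\{0,1\}$. The reduced denominator of $s_n$ is $2^{n+1}$, so these numbers are distinct. The boundary of a polygon meets the arc in finitely many points. Hence some $(s_n,s_n^2)$ is interior to $\overline\Pi$.

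Applying the corresponding maps $f_i$ shows that $(\frac12,\frac14)$ is interior to $\overline\Pi$, and by convexity also to $\Pi$. The second rule in (5) now gives $(0,\varepsilon,1)\in K_{h_x}$ for some $\varepsilon\in(0,1)$. Adding $(1,1-\varepsilon,0)$ violates the prohibition.

Thus $v(x)=\sup R_x$ is finite. Let $p\in R_x$ and $q\in R_y$. The first two rows give $p+c\in R_z$ (if $p+c\ge0$) and $p/(1+p)\in R_z$, respectively. The next two give $p+q\in R_z$ and $p(1+q)\in R_z$, through the vectors
$$(1,p,0)+(0,q,1)\qquad\text{and}\qquad(1,p,0)+p\,(0,q,1+q).$$

In the last row, $K_g$ contains $(1,0,1+p)$ and therefore $(1,1,p)$. By convexity it contains $(1,t,1+p-\operatorname{sq}(t))$ for $0\le t\le1$. By (1), the second rule carries this vector from $t$ to $t+1$ whenever $t+1\le\rho(p)$. So $(1,\rho(p),0)\in K_g$, and $\rho(p)\in R_z$.

All five right-hand sides are continuous. Letting $p\to v(x)$ and $q\to v(y)$ shows that $v$ is a solution. ∎

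### 4.3 Realizing Cone Systems over a Given Chain

The rules of a cone system apply many different maps, and several rules may apply to the same vector. In the product of $M$ with a deterministic automaton, each distribution has one successor and the map is always $M$. We now bridge this gap. The next lemma moves one tuple of vectors onto a multiple of another by adding to one vector at a time.

**Lemma 9.** *Let $U$ be the interior of a full-dimensional rational polyhedral cone in $V$, and let $d<\dim V$. Let $X$ and $Y$ be rational matrices, each with $d$ linearly independent columns in $V$, and suppose that the columns of $Y$ lie in $U$. One can compute a rational $\lambda>0$ and rational matrices $T_0=X,T_1,\dots,T_{2d}=\lambda Y$ of rank $d$ such that*
$$T_i=T_{i-1}+u_i\,\epsilon_i^{\mathsf T},$$
*where $\epsilon_i$ is a standard basis vector of $\mathbb R^d$, and $u_i\in U$ is outside the column span of $T_{i-1}$.*

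*Proof.* Let $x_i$ and $y_i$ be the columns of $X$ and $Y$. Choose rational $w_1,\dots,w_d\in U$ such that, for every $i$, each of the tuples
$$(w_1,\dots,w_i,x_i,\dots,x_d)\qquad\text{and}\qquad(y_1,\dots,y_i,w_i,\dots,w_d)$$
is linearly independent. Each tuple has $d+1\le\dim V$ members, so each condition defines a nonempty Zariski-open subset of $V^d$. A suitable choice therefore exists and can be found by enumeration.

Since $U$ is open and invariant under positive scaling, there is a rational $\kappa>0$ with $\kappa w_i-x_i\in U$ for all $i$. Likewise there is a rational $\lambda>0$ with $\lambda y_i-\kappa w_i\in U$ for all $i$. For $i=1,\dots,d$ in turn, replace column $i$ by $\kappa w_i$. Then, again in turn, replace it by $\lambda y_i$. The independence conditions show that the rank stays $d$ and that each increment is outside the current column span. ∎

**Proposition 10.** *Let $(M,\mathsf{Init})$ have orbit rank at least four. From a cone system one can compute a safety automaton with three properties.*

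1. *The chain satisfies the automaton.*
2. *If the cone system has a solution in closed rational polyhedral cones, then there is an inductive family of rational polytopes with $J_\bot=\emptyset$.*
3. *If there is a tame inductive family with $J_\bot=\emptyset$, then the cone system has a tame solution.*

*Proof.* We describe the automaton by edges $q\xrightarrow{G}q'$, whose *guards* $G\subseteq\Delta(S)$ are rational polytopes. The guards leaving a state will be pairwise disjoint. Each state also has a default successor, which is an accepting sink $\top$ unless stated otherwise. The state $\bot$ is the rejecting sink.

Formally, $\mathsf{AP}$ consists of the inequalities that define the guards. The state $\delta(q,\sigma)$ is the target of the first edge from $q$ whose inequalities all lie in $\sigma$, or the default successor if there is no such edge.

For a non-negative matrix $X$, write $[X]=\{X\xi\mid\xi\ge0\}\cap\Delta(S)$. For an edge $q\xrightarrow{[X]}q'$, every inductive family of convex sets satisfies
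$$\xi\ge0,\quad X\xi\in\widehat J_q\quad\Longrightarrow\quad MX\xi\in\widehat J_{q'}.\tag{6}$$

*The source.* From its initial state, the automaton takes $|S|$ default steps through fresh states to a state $\mathsf{src}$, which is its own default successor. Let $\Lambda$ be the vertex set of $\mathsf{Init}$, and put
$$O=\{M^n\mu\mid\mu\in\Lambda,\ |S|\le n<2|S|+8\}.$$
The guards leaving $\mathsf{src}$ will avoid $O$. Hence every inductive family has $O\subseteq J_{\mathsf{src}}$.

Let $W$ be the interior, relative to $V$, of the cone generated by $O$. Define $U$ in the same way using only the exponents $n\ge|S|+8$. By the Cayley–Hamilton theorem and the invertibility of $M$ on $V$, both cones are full-dimensional in $V$. Moreover,
$$M^{-j}U\subseteq W\qquad\text{for }0\le j\le8.\tag{7}$$

*Supplying constants.* Let $p\in V$ be rational with $M^{-2}p\in W$. We *supply $p$ to a state $q$* as follows. Scale $p$ so that $p'=M^{-2}p$ is a distribution. Choose a small nonzero rational $\nu\in V$ with coordinate sum zero, such that $p'\pm\nu$ lie in $W\setminus O$ and have not been used as guards before. Add a fresh state $f$ and the edges
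$$\mathsf{src}\xrightarrow{\{p'+\nu\}}f,\qquad \mathsf{src}\xrightarrow{\{p'-\nu\}}f,\qquad f\xrightarrow{\{Mp'\}}q.$$
In an inductive family of convex sets, $J_{\mathsf{src}}$ contains $p'\pm\nu$. So $J_f$ contains $M(p'\pm\nu)$ and their midpoint $Mp'$, which gives $p\in\widehat J_q$.

*Locations.* Choose four linearly independent rational distributions in $U$. Let $E$ be the matrix with the first three as columns, and let $c$ be the fourth. Each location $\ell$ becomes a state. Supply $c$ to it, and supply $Eb$ for each fact $b\in K_\ell$. This is possible by (7).

Number the rules and prohibitions $1,2,\dots$. Suppose that clause $j$ is a rule with premise $B\xi\in K_\ell$, or a prohibition $b\notin K_\ell$, in which case let $B=b$. Put
$$X_0=EB+j\,c\,\mathbf 1^{\mathsf T}B.$$
This matrix has the same rank as $B$. The clause gets an edge leaving $\ell$ with guard $[X_0]$. A point $Eb'+sc$ of this guard has $b'\ge0$, $b'\ne0$ and $s=j\,\mathbf 1^{\mathsf T}b'$. Hence different clauses have disjoint guards. For a prohibition, the edge leads to $\bot$.

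*Rules.* Consider a rule with conclusion $B'\xi\in K_{\ell'}$. Apply Lemma 9 to $X=M^{2d+1}X_0$ and $Y=EB'$, which is possible since $d\le3<\dim V$. For $1\le i\le 2d$ define
$$X_i=M^{-(2d+1-i)}T_i,\qquad c_i=M^{-(2d+1-i)}u_i.$$
Then
$$X_i=MX_{i-1}+c_i\epsilon_i^{\mathsf T},\qquad MX_{2d}=\lambda EB',\tag{8}$$
and the columns of $MX_{i-1}$ together with $c_i$ are linearly independent.

As $2d\le6$, both $c_i$ and $M^{-2}c_i$ lie in $W$ by (7). In particular $c_i$ is non-negative, and by (8) so is $X_i$. Add fresh states $r_1,\dots,r_{2d}$, supply $c_i$ to $r_i$, and add the path
$$\ell\xrightarrow{[X_0]}r_1\xrightarrow{[X_1]}r_2\longrightarrow\cdots\longrightarrow r_{2d}\xrightarrow{[X_{2d}]}\ell'.$$
This completes the automaton.

*Property 1.* A run that leaves $\mathsf{src}$ arrives at some state $f$ with distribution $M(p'\pm\nu)$. This differs from $Mp'$, so the run moves on to $\top$. No run reaches $\bot$.

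*Property 2.* Let $(K_\ell)$ be the given solution. Put $J_\bot=\emptyset$. Use $\Delta(S)$ at $\top$, at $\mathsf{src}$ and at the states before $\mathsf{src}$. At each state $f$, use the segment between the points $M(p'\pm\nu)$. For each rule let $Z=\{\xi\ge0\mid B\xi\in K_\ell\}$, and define the remaining polytopes by
$$\widehat J_\ell=EK_\ell+\mathbb R_+c,\qquad \widehat J_{r_i}=MX_{i-1}Z+\mathbb R_+c_i.$$
The default transitions and the edges that supply constants preserve this family.

Let $\xi\ge0$ and $X_0\xi\in\widehat J_\ell$. The columns of $E$ and $c$ are independent, so $B\xi\in K_\ell$. For a prohibition, this shows that its guard misses $J_\ell$. For a rule it shows that $\xi\in Z$, and so $MX_0\xi\in\widehat J_{r_1}$.

Similarly, let $\xi\ge0$ and $X_i\xi\in\widehat J_{r_i}$. By (8) and the independence noted after it, $\xi\in Z$. If $i<2d$, then $MX_i\xi\in\widehat J_{r_{i+1}}$. If $i=2d$, then $MX_i\xi=\lambda EB'\xi\in EK_{\ell'}$ by the rule. So the family is inductive.

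*Property 3.* Given the family, put $K_\ell=\{b\in\mathbb R^3_+\mid Eb\in\widehat J_\ell\}$. The section of $K_\ell$ by the simplex is the preimage of $J_\ell$ under $E$ in that simplex, so these cones form a tame family. The facts hold because they were supplied.

Let $\xi\ge0$ and $B\xi\in K_\ell$. Since $c\in\widehat J_\ell$, we get $X_0\xi\in\widehat J_\ell$. A violated prohibition would therefore make $J_\bot$ nonempty. For a rule, (6) gives $MX_0\xi\in\widehat J_{r_1}$. Adding $(\epsilon_1^{\mathsf T}\xi)c_1$ gives $X_1\xi\in\widehat J_{r_1}$. Repeating this along the path, we obtain $\lambda EB'\xi\in\widehat J_{\ell'}$, that is, $B'\xi\in K_{\ell'}$. ∎

### 4.4 Main Theorem and Consequences

**Theorem 11 (Undecidability).** *Let $(M,\mathsf{Init})$ have orbit rank at least four. From an integer polynomial $D$ one can compute a deterministic safety automaton $\mathcal A_D$ such that:*

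1. *the chain satisfies $\mathcal A_D$;*
2. *if $D$ has a zero in natural numbers, then $\mathcal A_D$ admits an affine certificate with rational coefficients;*
3. *otherwise, $\mathcal A_D$ admits no tame certificate.*

*Proof.* Compose Lemma 6, Lemma 8 and Proposition 10. The first claim is part of Proposition 10. A zero of $D$ gives a rational solution of the monotone system, then polyhedral cones, then an inductive family of polytopes with $J_\bot=\emptyset$, and by Lemma 1 an affine certificate. Conversely, a tame certificate has $J_\bot=\emptyset$ by Lemma 1. It gives a tame solution of the cone system, then a solution of the monotone system, and so a zero of $D$. ∎

**Corollary 12.** *Fix $(M,\mathsf{Init})$ of orbit rank at least four, and consider deterministic safety automata.*

1. *The certificate existence problem is $\Sigma^0_1$-complete. Hardness holds under the promise that the chain satisfies the automaton.*
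2. *No computable function of the input bounds the least size $N_I$ of an affine certificate, among the automata that admit one.*
3. *Existence is undecidable for every class of tame certificates that includes all affine ones.*

*Proof.* Theorem 11 and [10] give hardness in the first claim, and the third claim. Each fixed size is decidable. Trying all sizes gives membership in $\Sigma^0_1$, and a computable bound would give a decision procedure. ∎

In particular, all of this holds for the four-cycle of Example 3. Since a Markov chain is an MDP with a unique strategy, the lower bounds apply to both the verification and the synthesis algorithm of [5].

A *program without assignments* is a finite control graph whose edges carry guards and leave the variables unchanged. Guards are Boolean combinations of rational affine inequalities, and the initial values range over a rational polytope.

**Corollary 13 (Programs without assignments).** *For deterministic programs without assignments over three real variables, it is undecidable whether there is an inductive invariant, with one convex polyhedron per location, that is empty at a given location. This holds even if all guards are closed convex polyhedra. It also holds for rational variables and rational polyhedra.*

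*Proof.* The identity matrix on four states with $\mathsf{Init}=\Delta(S)$ has orbit rank four. Use three coordinates for $\Delta(S)$ and read $\mathcal A_D$ as a program. Delete the default transitions into $\top$ and the default self-loops, which does not affect the existence of an invariant. The remaining guards are closed and convex, and those leaving one location are disjoint.

An invariant stays inductive when intersected with $\Delta(S)$, so Theorem 11 and Lemma 1 apply. Inclusions between rational polyhedra hold over $\mathbb Q$ exactly when they hold over $\mathbb R$. ∎

## 5 Decidable Cases with Three States

We now show that four cannot be replaced by three. In the plane, the guards create only boundedly many corners of an invariant. The chain creates further corners by moving these, and the next lemma limits this process when the motion is a spiral. A finite set is in *convex position* if each of its points is a vertex of its convex hull.

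**Lemma 14.** *Let $\zeta\in\mathbb C\setminus\mathbb R$ with $|\zeta|<1$, and let $n\ge1$. For some $T$, the points $1,\zeta,\dots,\zeta^{T-1}$ cannot be coloured with $n$ colours so that each colour class is in convex position. If $\zeta$ is algebraic, such a $T$ is computable.*

*Proof.* If $\zeta^d$ is real for some $d\ge1$, then the points lie on at most $d$ lines. A class has at most two points on each line, so $T=2dn+1$ works.

Suppose that no positive power of $\zeta$ is real and that no $T$ works. By König's lemma, all powers of $\zeta$ can be coloured so that every finite monochromatic set is in convex position. Any $2n+1$ consecutive powers include three of one colour. So there are $0<d<d'$ and an infinite set $H\subseteq\mathbb N$ such that the points $\zeta^j,\zeta^{j+d},\zeta^{j+d'}$ with $j\in H$ all have the same colour. By shrinking $H$, we may assume that $\zeta^j/|\zeta^j|$ converges along $H$.

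The numbers $1,\zeta^d,\zeta^{d'}$ are pairwise linearly independent over $\mathbb R$. Hence either their triangle has $0$ in its interior, or one of them, say $b$, lies in the open cone spanned by the other two, $a$ and $c$.

In the first case, the triangle obtained for any $j\in H$ has all sufficiently late points of its colour in its interior.

In the second case, take $j_1\in H$ large and $j_2\in H$ much larger. Then $\zeta^{j_2-j_1}$ has small modulus and small argument, so $\zeta^{j_2}b$ is interior to the triangle with vertices $0,\zeta^{j_1}a,\zeta^{j_1}c$. It stays interior when $0$ is replaced by $\zeta^{j_3}a$ for large $j_3\in H$.

Both cases contradict convex position. For algebraic $\zeta$ each candidate $T$ can be tested, so a search finds one. ∎

**Theorem 15 (Three states).** *Let $M$ have three states, and suppose that it has a non-real eigenvalue or is a permutation matrix. From $M$, $\mathsf{Init}$ and a deterministic Büchi automaton one can compute $N$ such that, if an affine certificate exists, then one of size $N$ exists. Hence certificate existence is decidable for these inputs.*

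*Proof.* Intersections of inductive families are inductive, so there is a least inductive family $(L_q)$ of closed convex sets. If $(\mathcal C,I)$ is an affine certificate, then each $L_q$ lies in the corresponding region. Hence $\mathcal C$ together with $(L_q)$ is also a certificate. A planar compact convex set with $n$ extreme points is defined by at most $\max(n,4)$ inequalities. So it suffices to compute a bound on the number of extreme points of the sets $L_q$.

Work in the affine plane of $\Delta(S)$. Take the lines supporting the sides of $\Delta(S)$, the boundary lines of the atomic propositions, and a line through each vertex of $\mathsf{Init}$. If $M$ is a permutation, close this finite set of lines under $M$. Let $m$ be the number of lines and let $\Gamma$ be their union.

The lines cut $\Delta(S)$ into relatively open faces $Z$, and $\sigma$ is constant on each face. We use the following observation about compact convex sets $K\subseteq\Delta(S)$.

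$(*)$ An extreme point of $\overline{K\cap Z}$ that is not on $\Gamma$ is an extreme point of $K$.

Indeed, the two sets agree in a neighbourhood of such a point.

*Permutations.* Let $L'_q=\operatorname{conv}(L_q\cap\Gamma)$, a polygon with at most $2m$ vertices. We have $\mathsf{Init}\subseteq L'_{q_0}$. Let $Z$ be a face on which $q$ moves to $q'$. By $(*)$, the vertices of the polygon $\overline{L'_q\cap Z}$ lie on $\Gamma$. Their images under $M$ lie on $\Gamma$, and also in the closed set $L_{q'}$. So $M$ maps this polygon into $L'_{q'}$. Thus $(L'_q)$ is inductive, and $L_q=L'_q$.

*Spirals.* Otherwise $M$ has a non-real eigenvalue $\zeta$. We have $|\zeta|<1$, since modulus one would require a recurrent class of period three, which makes $M$ a permutation. In suitable affine coordinates, $M$ acts on the plane as $z\mapsto\zeta z$.

Consider the convex hull of the sets $M\,\overline{L_q\cap Z}$ over all pairs $(q,Z)$ that lead to $q'$, together with $\mathsf{Init}$ if $q'=q_0$. These hulls are compact, lie in the respective $L_{q'}$, and form an inductive family. By minimality, they equal the $L_{q'}$.

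Call a point a *corner* if it is extreme in some $L_q$. Call it a *seed* if it is a vertex of $\mathsf{Init}$, or an extreme point of some $\overline{L_q\cap Z}$ that lies on $\Gamma$. Each pair $(q,Z)$ contributes at most $2m$ seeds, so their number has a computable bound $s$. By the previous paragraph and $(*)$, every corner is a seed, the image of a seed, or the image of a corner.

Let $T$ be given by Lemma 14 for $n=|Q|$. For $z\neq0$, the points $z,\zeta z,\dots,\zeta^{T-1}z$ cannot all be corners. Otherwise we could colour each by a state $q$ for which it is extreme in $L_q$, and each colour class would be in convex position. Following preimages, we conclude that every nonzero corner is the image of a seed under $M^j$ for some $0\le j\le T$. So there are at most $1+(T+1)s$ corners. ∎

**Example 16.** Under the strategy considered in [5], the running example of that paper is a chain with characteristic polynomial $(x-1)(x^2+\frac12x+\frac12)$. It has non-real eigenvalues, so Theorem 15 applies to it and to all nearby chains. The theorem also applies to the three-cycle started from a point mass, which has orbit rank three. Thus lengthening a deterministic cycle from three states to four turns certificate existence from decidable to undecidable.

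**Remark 17 (Two variables).** Take $M$ to be the identity, and rescale the initial polygon into $\Delta(S)$. Theorem 15 then shows that the existence of closed polyhedral invariants is decidable for deterministic programs without assignments over two real variables. So three variables are necessary in Corollary 13.

## 6 Conclusion

The relative completeness of affine distributional certificates cannot be turned into a decision procedure. This holds for every fixed Markov chain of orbit rank at least four, including chains that are trivial to model check, and passing to closed convex templates does not help. On a nonempty open set of three-state chains, a sufficient template size is computable for deterministic automata.

Our lower bound concerns the automaton as it is given to the algorithm, and it uses guards that test exact equalities. It says nothing about methods that may replace the automaton by an equivalent one. We also leave open the remaining three-state chains, whose eigenvalues are all real, and nondeterministic automata over three-state chains.
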